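\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Superexponential Convergence of Bayesian Learning\\ in Social Networks with Gaussian Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ Bayesian agents on a connected graph of diameter $D$. Each holds an independent Gaussian measurement of an unknown number, and in every round tells its posterior mean to its neighbors. Mossel, Olsman and Tamuz proved that all agents reach the optimal estimate within $2ND$ rounds.

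We prove that after $2D(s+1)$ rounds each agent lacks at most a fraction $(1-\frac{s}{N-1})^s$ of the optimal precision. The case $s=N-1$ is their theorem, and smaller $s$ give accuracy $\eps$ in $O(D\sqrt{N\log(1/\eps)})$ rounds. The bound also holds when agents start with linear side information. In that setting we determine the worst-case time, as a function of $N$, $D$ and $\eps$, up to a constant factor. Without side information, we construct graphs of diameter at most six on which agents need $\Omega(N^{1/3})$ rounds to gain a fixed fraction of the optimal precision. The same construction gives graphs of minimum degree $\Omega(N)$ that need $\Omega(N)$ rounds to converge, which answers an open problem of Mossel, Olsman and Tamuz in the negative.
\end{abstract}

\section{Introduction}

We study how quickly rational agents pool Gaussian information when each can only watch the estimates of its neighbors.

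Earlier work on the speed of such processes is of two kinds. The first concerns \emph{exact} convergence. DeMarzo, Vayanos and Zwiebel~\cite{DVZ} showed that the agents reach the average of all the signals in finitely many rounds. Mossel, Olsman and Tamuz~\cite{MOT} bounded the number of rounds by $2ND$, which to our knowledge is the best published bound for general graphs. They also asked whether $O(N/d)$ rounds suffice when the minimum degree is $d$. These arguments count dimensions, and so give no rate at which the error falls before it vanishes.

The second kind concerns \emph{approximate} convergence in related models. Aaronson~\cite{Aar} bounds the time to approximate agreement for general priors. Kearns, Roth and Ryu~\cite{KRR} and Bateni et al.~\cite{B1,B2} study least-squares predictors that act once, along an acyclic graph. Dasaratha and He~\cite{DH} show that confounded observations slow down Gaussian agents who act in sequence.

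Our main result turns the $2ND$ theorem into a bound on the whole trajectory: the error after $t\ge 4D$ rounds is $\exp(-\Omega(t^2/(ND^2)))$. Bounding the change of an estimate along a path by the drop in its squared error is a standard step~\cite{Aar,KRR}. The new ingredient is that the changes made across one edge at different times are orthogonal. By Bessel's inequality, each signal then has a fixed budget with which to delay the process. The conclusion, and the final use of the AM--GM inequality, resemble superlinear bounds for conjugate gradients~\cite{Win}.

We also prove lower bounds. They use the chain of differences familiar from first-order optimization~\cite{Nes}, with alternate links given to two parties as in~\cite{AS}; a chain of this kind also appears in~\cite{KRR}. The main work is to make such a chain arise from an undirected graph with independent, identically distributed signals.

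\subsection{Model}

The model is that of~\cite{MOT}. The agents are the $N\ge2$ vertices of a connected undirected graph with vertex set $V$ and diameter $D$. The graph is commonly known. The state $\theta\in\R$ has the improper uniform prior. Given $\theta$, the private signals $S_v$ are independent and normal, with mean $\theta$ and variance $\sigma^2$. At time $t=0,1,\dots$ agent $v$ announces
\[
X_v(t)=\mathbb E\big[\theta \,\big|\, S_v,\ \{X_w(t'):w\sim v,\ t'<t\}\big].
\]
The best possible estimator has variance $\sigma^2/N$. We measure the error of $v$ by the fraction of the optimal precision that it lacks:
\[
\eps_v(t)=1-\frac{\sigma^2/N}{\Var(X_v(t)\mid\theta)}.
\]
Let $T(\eps)$ be the first time at which $\eps_v(t)\le\eps$ for all $v$. We write $L=\log(1/\eps)$, and assume $L\ge1$ in asymptotic statements.

In the model \emph{with side information}, each agent also observes at time $0$ some linear combinations of the signals, with commonly known coefficients. We say explicitly when this is allowed. The letter $C$ denotes an absolute constant that may change from line to line.

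\section{Results}

Our results are as follows.

\medskip
\textbf{Superexponential Learning} (Theorem~\ref{thm:main}). On every graph, with or without side information,
\[
\eps_v\big(2D(s+1)\big)\le\Big(1-\frac{s}{N-1}\Big)^s\qquad(1\le s\le N-1).
\]

\textbf{Transitive Graphs} (Theorem~\ref{thm:trans}). On a vertex-transitive graph the excess variance at least halves every $2D$ rounds.

\textbf{Slow Convergence} (Theorem~\ref{thm:slow}). For $t\le d\le c_0N$ there is a graph with diameter at most six and minimum degree at least $d$ on which every agent has $\eps_v(t)\ge\exp(-Ct\sqrt{d/N})$.

\textbf{Optimality with Side Information} (Theorem~\ref{thm:side}). With side information, the worst case of $T(\eps)$ has order
\[
\min\big\{\sqrt{ND}\,L,\ D\sqrt{NL},\ ND\big\}.
\]
In that setting Theorem~\ref{thm:main} is therefore sharp whenever $L$ is at least of order $D$.

\subsection{The agents' calculation}

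We restate the calculation of~\cite{MOT} in terms of projections. Let $\one\in\R^V$ be the all-ones vector, let $e_v$ be the coordinate vectors, and let $P_\U$ denote orthogonal projection onto a subspace $\U$.

Suppose that an agent knows $\ip{\eta}{S}$ for all $\eta\in\U$, and put $x=P_\U\one$. Its likelihood is proportional to $\exp(-\|P_\U S-\theta x\|^2/2\sigma^2)$. Its estimate is thus $\ip xS/\|x\|^2$, with variance $\sigma^2/\|x\|^2$. So the process is described by
\begin{equation}\label{eq:proc}
x_v(t)=P_{\U_v(t)}\one,\qquad \U_v(t+1)=\U_v(t)+\spn\{x_w(t):w\sim v\}.
\end{equation}
Here $\U_v(0)=\spn\{e_v\}$. With side information, $\U_v(0)$ is any subspace containing $e_v$. Put
\[
r_v(t)=\one-x_v(t),\qquad E_v(t)=\|r_v(t)\|^2=N\eps_v(t).
\]
The residual $r_v(t)$ is orthogonal to $\U_v(t)$, so its $v$-coordinate is zero. The error $E_v(t)$ is non-increasing in $t$.

\subsection{Learning efficiency}

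\subsubsection{Convergence in $O(D\sqrt{NL})$ rounds}

Side information is allowed in the next two lemmas and in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:jump}
Let $v$ and $w$ be equal or adjacent, and put $j(t)=x_w(t+1)-x_v(t)$. Then
\[
\|j(t)\|^2=E_v(t)-E_w(t+1),
\]
and $j(t)\perp j(t')$ whenever $t'\ge t+2$.
\end{lemma}

\begin{proof}
We have $r_v(t)=j(t)+r_w(t+1)$ and $j(t)\in\U_w(t+1)$, so the first claim is Pythagoras' theorem. Also $j(t)\in\U_v(t+2)$. Hence $j(t)$ is orthogonal to both $r_v(t')$ and $r_w(t'+1)$, whose difference is $j(t')$.
\end{proof}

In particular,
\begin{equation}\label{eq:mono}
E_w(t+\ell)\le E_v(t)\qquad\text{whenever }\operatorname{dist}(v,w)\le\ell.
\end{equation}

\begin{lemma}\label{lem:budget}
For each agent $v$ there are numbers $B(t)\ge0$ such that
\[
E_v(t)\le B(t)\big(E_v(t)-E_v(t+2D)\big),\qquad
\sum_{t\text{ even}}B(t)\le\sum_{z\in V}\operatorname{dist}(v,z).
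\]
\end{lemma}

\begin{proof}
For each $z$ fix a shortest path $v=v_0,\dots,v_\ell=z$. For $0\le i<\ell$ put
\[
j_{z,i}(t)=x_{v_{i+1}}(t+i+1)-x_{v_i}(t+i).
\]
Let $\hat\jmath_{z,i}(t)$ be this vector scaled to unit length, or zero if it vanishes. By telescoping, Lemma~\ref{lem:jump} and~\eqref{eq:mono},
\begin{gather*}
\sum_i j_{z,i}(t)=r_v(t)-r_z(t+\ell),\\
\sum_i\|j_{z,i}(t)\|^2=E_v(t)-E_z(t+\ell)\le E_v(t)-E_v(t+2D).
\end{gather*}
Since $r_z(t+\ell)\perp e_z$, the Cauchy--Schwarz inequality gives
\[
\ip{r_v(t)}{e_z}^2\le\big(E_v(t)-E_v(t+2D)\big)\sum_i\ip{\hat\jmath_{z,i}(t)}{e_z}^2.
\]
Summing over $z$ yields the first inequality, with $B(t)=\sum_{z,i}\ip{\hat\jmath_{z,i}(t)}{e_z}^2$.

For fixed $z$ and $i$, the vectors $\hat\jmath_{z,i}(t)$ with $t$ even are pairwise orthogonal, by Lemma~\ref{lem:jump}. By Bessel's inequality they contribute at most $\|e_z\|^2=1$ to $\sum_{t\text{ even}}B(t)$. There are $\sum_z\operatorname{dist}(v,z)$ pairs $(z,i)$.
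\end{proof}

\begin{theorem}\label{thm:main}
For every agent $v$ and every integer $1\le s\le N-1$,
\[
\eps_v\big(2D(s+1)\big)\le\Big(1-\frac{s}{N-1}\Big)^s\le e^{-s^2/N}.
\]
Consequently $T(\eps)\le 2D\min\{\sqrt{NL}+2,\ N\}$.
\end{theorem}

\begin{proof}
The even times fall into $D$ classes modulo $2D$, and $\sum_z\operatorname{dist}(v,z)\le(N-1)D$. So for some even $0\le t_0<2D$ the numbers $B_i=B(t_0+2Di)$, $i\ge0$, have sum at most $N-1$.

Put $E_i=E_v(t_0+2Di)$. Since $E_v(2D(s+1))\le E_s$, it suffices to bound $E_s$, and we may assume $E_s>0$. Then for $i<s$, Lemma~\ref{lem:budget} gives $B_i>1$ and $E_{i+1}\le(1-1/B_i)E_i$. Using $E_0\le N$ and the inequalities between the geometric, arithmetic and harmonic means,
\[
\frac{E_s}{N}\le\prod_{i<s}\Big(1-\frac1{B_i}\Big)
\le\Big(1-\frac1s\sum_{i<s}\frac1{B_i}\Big)^s
\le\Big(1-\frac{s}{\sum_{i<s}B_i}\Big)^s
\le\Big(1-\frac{s}{N-1}\Big)^s .
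\]
For the last claim take $s=\min\{\lceil\sqrt{NL}\,\rceil,N-1\}$.
\end{proof}

\subsubsection{Averaging over time}

A second orthogonality relation gives auxiliary bounds, which are useful when $L$ is small or the graph is dense or symmetric. Fix a window $t_0\le t<t_0+m$. Let $\bar r_v$ be the average of $r_v(t)$ over the window, and let $\Delta=\max_v\big(E_v(t_0)-E_v(t_0+m)\big)$.

\begin{lemma}\label{lem:avg}
With or without side information, $\|\bar r_v-\bar r_w\|^2\le4\Delta/m^2$ for adjacent $v,w$.
\end{lemma}

\begin{proof}
The vector $r_v(t)-r_w(t)$ lies in $\U_v(t+1)\cap\U_w(t+1)$, and so is orthogonal to $r_v(t')-r_w(t')$ for all $t'>t$. Compare both $x_v(t)$ and $x_w(t)$ with $x_w(t+1)$. Lemma~\ref{lem:jump} gives
\[
\|r_v(t)-r_w(t)\|^2\le2E_v(t)+2E_w(t)-4E_w(t+1).
\]
Average this with the same bound with $v$ and $w$ exchanged. The sum over the window then telescopes to at most $4\Delta$.
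\end{proof}

We also use the identity
\begin{equation}\label{eq:gram}
\ip{r_v(t)}{r_v(t')}=\ip{\one}{r_v(t')}=E_v(t')\qquad(t\le t').
\end{equation}

\begin{proposition}\label{prop:avg}
With or without side information, $T(\eps)=O(\sqrt{ND}\,L)$. Without side information, if all degrees are at least $d$, then $T(\eps)=O(D\sqrt{N/d}\,L)$.
\end{proposition}

\begin{proof}
Take $t_0\ge1$. By~\eqref{eq:gram}, $E_v(t_0+m)\le\|\bar r_v\|^2$. Take a shortest-path tree rooted at $v$. Since $\bar r_z(z)=0$, we can telescope $\bar r_v(z)$ along the tree path to $z$ and apply Cauchy--Schwarz. Summing over $z$,
\[
\|\bar r_v\|^2\le D\sum_{ww'\text{ in the tree}}\|\bar r_w-\bar r_{w'}\|^2\le 4ND\Delta/m^2.
\]
Without side information, $\bar r_w(z)=0$ for every neighbor $w$ of $z$. Hence
\[
\|\bar r_v\|^2\le\frac1d\sum_{w\in V}\|\bar r_v-\bar r_w\|^2\le\frac{4ND^2\Delta}{dm^2}.
\]
So $\max_vE_v$ falls by a factor of at least four in any window with $m\ge4\sqrt{ND}$, respectively $m\ge4D\sqrt{N/d}$.
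\end{proof}

\begin{theorem}[Transitive Graphs]\label{thm:trans}
On a vertex-transitive graph, for every integer $s\ge0$,
\[
\Var(X_v(2Ds)\mid\theta)\le\big(1+(N-1)2^{-s}\big)\,\sigma^2/N.
\]
\end{theorem}

\begin{proof}
All agents have the same error. Take $m=2D$, $\eps=\eps_v(t_0)$ and $\eps'=\eps_v(t_0+m)$. The average of $\bar r_w$ over $w\in V$ is invariant under automorphisms, and so is a multiple of $\one$. By Lemma~\ref{lem:avg}, the squared distance from $\bar r_v$ to the line through $\one$ is therefore at most $\Delta=N(\eps-\eps')$.

By~\eqref{eq:gram}, this squared distance is the average of $E_v(\max\{t,t'\})-E_v(t)E_v(t')/N$ over $t,t'$ in the window. Each term is at least $N\eps'(1-\eps)$. Rearranging gives $\eps'/(1-\eps')\le\frac12\,\eps/(1-\eps)$. The ratio $\eps/(1-\eps)$ is the relative excess variance, and it equals $N-1$ at time $0$.
\end{proof}

\section{Slow Convergence}

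We now show that a small diameter and large degrees do not make learning fast. We begin with two general lemmas.

Let $Y$ be a Euclidean space with an orthogonal basis $u_1,\dots,u_n,h$. Assume that the $u_i$ have equal length and that $\|h\|^2=\Lambda\|u_1\|^2$ with $\Lambda\ge n$. Among the $n$ vectors
\begin{equation}\label{eq:chain}
u_1,\quad u_2-u_1,\quad\dots,\quad u_n-u_{n-1},
\end{equation}
those in odd positions are pairwise orthogonal, and so are those in even positions. Let $P_{\rm odd}$ and $P_{\rm even}$ project onto their respective spans. Put
\[
M=I-\tfrac12(P_{\rm odd}+P_{\rm even}),\qquad \tau=h+\sum_iu_i,\qquad Y_j=\spn\{\tau,u_1,\dots,u_j\}.
\]
Then $0\preceq M\preceq I$ and $Mh=h$. With the conventions $u_0=-u_1$ and $u_{n+1}=u_n$, we have $Mu_i=\frac14(u_{i-1}+2u_i+u_{i+1})$. Hence $M\tau=\tau-u_1/2$, and $MY_j\subseteq Y_{j+1}$ for $j<n$.

\begin{lemma}\label{lem:chain}
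Let $0<\delta\le\frac12$ and $0\le\kappa\|\tau\|^2\le\delta$. Put
\[
\nu=n\sqrt\delta,\qquad \xi=28\nu^2e^{2\nu},\qquad \Phi=(1+\xi)^2+\xi^2\Lambda/n.
\]
There is a vector $\varphi\in Y$ such that
\begin{enumerate}
\item[(i)] $(1+\delta)\varphi-M\varphi+\kappa\ip{\varphi}{M\tau}M\tau$ is orthogonal to $Y_{n-1}$;
\item[(ii)] $\ip\varphi\tau=\|h\|^2$ and $0\le\ip{\varphi}{M\tau}\le3\|h\|^2$;
\item[(iii)] $\|\varphi\|^2\le\Phi\|h\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the inner product and $\kappa$ so that $\|u_i\|=1$. Put $\rho=\kappa\ip{M\tau}{\tau}$, so that $\kappa\Lambda\le\rho\le\delta$. Define
\[
\varphi_1=-\frac{2\Lambda(\delta+\rho)}{1-\rho},\qquad
\mu=\Lambda-\frac{\varphi_1}2=\frac{\Lambda(1+\delta)}{1-\rho}.
\]
Then $|\varphi_1|\le8\delta\Lambda$, $0\le\mu\le3\Lambda$ and $\kappa\mu\le3\delta$. Let $m_i=\ip{M\tau}{u_i}\in\{\frac12,1\}$. With $\varphi_0=-\varphi_1$, define
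\[
\varphi_{i+1}=(2+4\delta)\varphi_i-\varphi_{i-1}+4\kappa\mu m_i\qquad(1\le i<n).
\]
Set $\varphi=\varphi_hh+\sum_{i=1}^n\varphi_iu_i$, where $\varphi_h=1-\sum_{i=1}^n\varphi_i/\Lambda$.

Then $\ip\varphi\tau=\Lambda$ and $\ip{\varphi}{M\tau}=\mu$, which gives (ii). The recurrence says that the vector in (i) is orthogonal to $u_1,\dots,u_{n-1}$. Its inner product with $\tau$ is $(1+\delta)\Lambda-\mu+\rho\mu=0$.

Let $\cosh\omega=1+2\delta$ with $\omega>0$, so that $\omega\le2\sqrt\delta$. For $0\le i\le n$ the numbers $G_i=\sinh(i\omega)/\sinh\omega$ lie in $[0,ne^{2\nu}]$. The recurrence is solved by
\[
\varphi_i=(G_i+G_{i-1})\varphi_1+4\kappa\mu\sum_{j=1}^{i-1}m_jG_{i-j}.
\]
Thus $|\varphi_i|\le(16\delta\Lambda n+12\delta n^2)e^{2\nu}\le\xi\Lambda/n$, and $|\varphi_h|\le1+\xi$. This gives (iii).
\end{proof}

A \emph{weighted graph} has a positive integer weight $\pi_v$ at each vertex. Its process is defined by~\eqref{eq:proc}, using the inner product $\ip{\eta}{\eta'}=\sum_v\pi_v\eta_v\eta'_v$. Its \emph{blow-up} is the ordinary graph obtained by replacing each $v$ by a clique of $\pi_v$ agents and joining adjacent cliques completely.

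\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item[(a)] For $t\ge1$, each agent in clique $v$ of the blow-up has the vector $x_v(t)$ of the weighted process, read as a function that is constant on cliques.
\item[(b)] Let the weighted graph be bipartite, with sides $V_0$ and $V_1$. The restrictions of the vectors $x_v(t)$ to $V_1$ follow~\eqref{eq:proc} in $\R^{V_1}$, started from $\spn\{e_v\}$ for $v\in V_1$ and from $\{0\}$ for $v\in V_0$. In this restricted process, vertices of $V_1$ learn only at even times and vertices of $V_0$ only at odd times.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction on $t\ge1$, the agent's space is the orthogonal sum of $\U_v(t)$ and the spaces of zero-sum vectors on its own clique and on each adjacent clique. The latter spaces are orthogonal to $\one$.

(b) Put $x_w(-1)=0$. The space $\U_v(t+1)$ is obtained from $\U_v(t)$ by adding the increments $x_w(t)-x_w(t-1)$ of the neighbors. By induction, each $\U_v(t)$ is the sum of a subspace of $\R^{V_0}$ and a subspace of $\R^{V_1}$, and the increment of $v$ is supported on its own side for even $t$ and on the other side for odd $t$. So the two summands evolve separately, as claimed.
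\end{proof}

\begin{theorem}\label{thm:slow}
There are absolute constants $c_0,C>0$ with the following property. For all integers $1\le t\le d\le c_0N$ there is a graph on $N$ vertices, with diameter at most six and minimum degree at least $d$, on which every agent has
\[
\eps_v(t)\ge\exp\big(-Ct\sqrt{d/N}\big).
\]
\end{theorem}

The graph consists of many identical cells joined by two hubs. A cell corrects the errors on its own signals, but each hub receives this correction mixed with news from the other hub. The chain~\eqref{eq:chain} keeps producing such news.

\begin{proof}
Replace $t$ by $n=108t$ and $d$ by $n\lceil d/t\rceil$. This changes only the constants. So we may assume that $t=n\ge108$, that $n$ divides $d$, and that $N/d\ge108^2$. Put
\[
\zeta=n\sqrt{d/N},\qquad k=\Big\lfloor\frac{\min\{1,\zeta\}N}{54d}\Big\rfloor,\qquad H=\lfloor N/k\rfloor-52d.
\]
Then $k\ge\sqrt{N/d}\ge108$ and $2d\le H\le kd$. Let $q=1-1/k$ and $\delta=1/(k-1)$, so that $1/q=1+\delta$. We identify vertices and sets of vertices with their indicator vectors.

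\medskip\noindent\emph{Step 1: the graph.}
The set $F$ of \emph{hidden} vertices contains a vertex $h$ of weight $H$. It also contains two copies, numbered $0$ and $1$, of the vertices $f_i,f_i',f_i''$ $(1\le i\le n)$, each of weight $3d/n$. Let $J$ exchange the two copies and fix $h$. Let $\mathcal A$ consist of the following $5n$ subsets of $F$:
\begin{itemize}
\item the \emph{common links} $\{f_i,f_i'\}$ and $\{f_i,f_i''\}$, in both copies;
\item the \emph{chain links} $\{f_1'\},\{f_1,f_2'\},\dots,\{f_{n-1},f_n'\}$, the $i$th taken in copy $i\bmod2$.
\end{itemize}

There are two \emph{hubs} $a$ and $b$. The links of $a$ are the sets in $\mathcal A$, and the links of $b$ are their images under $J$. There are also $k$ disjoint \emph{cells}, each consisting of:
\begin{itemize}
\item a copy of $F$;
\item a \emph{center} $c$ of weight $5d$, adjacent to both hubs;
\item for each $f\in F$, a \emph{port} of weight $1$, adjacent to $c$ and $f$;
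\item a port of weight $d$, adjacent to $c$ and to all of $F$;
\item for each hub and each of its links $A$, a \emph{courier} $p$ of weight $d/n$ adjacent to that hub, and a port of weight $1$ adjacent to $c$, to $p$ and to the vertices of $A$.
\end{itemize}
A cell has weight $H+34d+16n+1\le H+51d$. So we can give the hubs weights of at least $d$ each that bring the total to exactly $N$. Every vertex is within distance three of $a$ and has a neighbor of weight at least $d$. Hence the blow-up has the required size, diameter and degrees.

The weighted graph is bipartite, with the hubs and ports forming $V_0$. By Lemma~\ref{lem:reduce}, it suffices to bound from below the errors of the process restricted to $V_1$. We work with that process from now on. It does not depend on the weights in $V_0$.

Let $\mathcal X$ be the space of vectors on the center, hidden vertices and couriers of one cell. Let $P_a$ and $P_b$ be the sets of couriers of the two hubs in the cell, and let $P=P_a+P_b$. Then
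\[
\|c\|^2=\|P_a\|^2=\|P_b\|^2=5d.
\]
Let $\mathcal L\subseteq\mathcal X$ be spanned by $c$, the individual couriers of $a$, and the links of $a$.

\medskip\noindent\emph{Step 2: what the agents know.}
We claim that
\begin{align}
\U_c(t)&=(\text{$\mathcal X$ in the cell of $c$})+\spn\{x_a(t'),x_b(t'):t'<t\}&&(t\ge2),\label{eq:Uc}\\
\U_a(t)&=\bigoplus_{\text{cells}}\mathcal L+\spn\{x_c(t'):c\text{ a center},\ t'<t\}&&(t\ge3).\label{eq:Ua}
\end{align}
At time $1$ every port and hub announces the indicator of its neighborhood. So at time $2$ the center learns each hidden vertex and each courier of its cell.

It follows that for $t=2$ the space $\U_c(t)$ contains the time-$t$ spaces of all vertices of the cell. Suppose this holds at an even time $t$. The space of a port at time $t+1$ is then contained in $\U_c(t)$ and contains $x_c(t)$. So the port announces $x_c(t)$. At time $t+2$ the hidden vertices and couriers hear only $x_c(t)$ and hub messages that $c$ also hears. The containment therefore persists. In particular the ports only repeat the center's messages from time $3$ on, which proves~\eqref{eq:Uc}.

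Now let $p$ be the courier of a link $A$ of $a$. Then $\U_p(2)=\spn\{p,\ x_a(1),\ c+A\}$. The projection of $\one$ onto the span of the first two vectors is $x_a(1)$, and
\[
\ip{\one-x_a(1)}{c+A}=\|A\|^2>0.
\]
So $c+A$ has a nonzero coefficient in $x_p(2)$. The hub already knows $p$, $c$ and $x_a(1)$, and so it learns $A$ at time $3$. Later the courier hears only messages of $c$ and $a$, so it tells $a$ nothing more. This proves~\eqref{eq:Ua}.

\medskip\noindent\emph{Step 3: reduction to one cell.}
The process is invariant under permutations of the cells. It is also invariant under $J$, extended to exchange the hubs and their couriers. So there are $\alpha_j,\gamma_j\in\mathcal X$, with $J\gamma_j=\gamma_j$, such that:
\begin{itemize}
\item $r_a(2j+3)$ equals $\alpha_j$ in every cell, and $r_b(2j+3)$ equals $J\alpha_j$ in every cell;
\item $r_c(2j+2)$ is zero in the cell of $c$ and equals $\gamma_j$ in every other cell.
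\end{itemize}
Below, $\one$ denotes the all-ones vector of $\mathcal X$, and $\Sigma=(I+J)/2$. In each cell, $x_a(1)+x_b(1)$ equals $2c+P$, and the average of $x_c(2i+2)$ over all centers equals $\one-q\gamma_i$. Averaging over the symmetries in~\eqref{eq:Uc} and~\eqref{eq:Ua} shows that
\begin{align*}
\one-\gamma_j&\text{ is the projection of $\one$ onto }\spn\big(\{2c+P\}\cup\{\one-\Sigma\alpha_i:i<j\}\big),\\
\one-\alpha_j&\text{ is the projection of $\one$ onto }\mathcal L+\spn\{\one-q\gamma_i:i\le j\}.
\end{align*}
Let $\Pi$, $Q$ and $Q'$ project onto the orthogonal complements of $2c+P$, of $\mathcal L$, and of $\mathcal L+\spn\{\one-q\gamma_0\}$, respectively. Then $\gamma_0=\Pi\one$ and $Q'\one=qQ'\gamma_0$.

Since $\gamma_j=\Pi\gamma_j$, the vector $\gamma_j$ is an affine combination of $\gamma_0$ and the $\Pi\Sigma\alpha_i$ with $i<j$. Since $\alpha_j=Q'\alpha_j$, the vector $\alpha_j$ is an affine combination of the $qQ'\gamma_i$ with $i\le j$. By induction, with $\Gamma=q\Pi\Sigma Q'$,
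\begin{equation}\label{eq:affine}
\gamma_n\text{ is an affine combination of }\gamma_0,\Gamma\gamma_0,\dots,\Gamma^n\gamma_0.
\end{equation}

\medskip\noindent\emph{Step 4: computing $\Gamma$.}
Let $u_i$ be the sum over the two copies of $(f_i'+f_i''-f_i)/3$. Then $\|u_i\|^2=2d/n$. Together with $h$, these vectors define $Y$, $M$ and $\tau$ as above, with $\Lambda/n=H/(2d)\ge1$.

Within one copy, $(f_i'+f_i''-f_i)/3$ is orthogonal to the common links. Modulo the common links it equals each of $f_i'$, $-f_i$ and $f_i+f_i'+f_i''$. This has two consequences. First, $\tau'=F-\tau$ lies in the span of the common links, so $\tau'\perp Y$ and $\Gamma\tau'=0$. Second, modulo the common links, the chain links of $a$ are the odd-position vectors of~\eqref{eq:chain} in copy $1$ and the even-position vectors in copy $0$. So $\Sigma Q\eta=M\eta$ for $\eta\in Y$.

Put $z=P-c$. Direct calculation gives
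\[
z\perp 2c+P,\qquad \|z\|^2=15d,\qquad Qz=P_b,\qquad \Pi\Sigma P_b=z/3,\qquad \gamma_0=\tau'+\tau+z/3.
\]
Let $\beta=1-q/3\ge2/3$, and put
\[
y=Q(\one-q\gamma_0)=Q\tau/k+\beta P_b,\qquad \hat y=\Pi\Sigma y=M\tau/k+\beta z/3.
\]
The projection $Q'$ is $Q$ minus the projection onto $y$. Therefore, for $\eta\in Y$ and $\lambda\in\R$,
\begin{equation}\label{eq:Gamma}
\frac1q\,\Gamma(\eta+\lambda z)=M\eta+\frac\lambda3z-\frac{\ip{\hat y}{\eta+\lambda z}}{\|y\|^2}\,\hat y .
\end{equation}
So $\Gamma$ is self-adjoint on $Y\oplus\R z$, and it maps $Y_j\oplus\R z$ into $Y_{j+1}\oplus\R z$ for $j<n$.

\medskip\noindent\emph{Step 5: a conserved inner product.}
Put
\[
\Theta=\|y\|^2+\frac{5d\beta^2}{2+3\delta},\qquad \kappa=\frac1{k^2\Theta}.
\]
Then $\Theta\ge5d\beta^2\ge2d$. Since $\|\tau\|^2\le2H\le2kd$, we have $\kappa\|\tau\|^2\le1/k\le\delta$. Take $\varphi$ from Lemma~\ref{lem:chain}, and define
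\[
\chi=\frac{\ip{\varphi}{M\tau}}{k\Theta},\qquad \lambda=-\frac{\chi\beta}{2+3\delta},\qquad \psi=\varphi+\lambda z.
\]
Then $\ip{\hat y}{\psi}=\chi\Theta+5d\beta\lambda=\chi\|y\|^2$. Substituting in~\eqref{eq:Gamma}, the $z$-components cancel, and
\[
\frac1q(\psi-\Gamma\psi)=(1+\delta)\varphi-M\varphi+\kappa\ip{\varphi}{M\tau}M\tau.
\]
This vector is orthogonal to $Y_{n-1}\oplus\R z$. So $\ip{\psi}{\Gamma\eta}=\ip\psi\eta$ for all $\eta$ in that space, which contains $\Gamma^j(\tau+z/3)$ for $j<n$. As $\psi\perp\tau'$ and $\Gamma\tau'=0$, we obtain $\ip{\psi}{\Gamma^j\gamma_0}=\ip{\psi}{\gamma_0}$ for all $j\le n$. By~\eqref{eq:affine},
\[
\ip{\psi}{\gamma_n}=\ip{\psi}{\gamma_0}=H+5d\lambda.
\]
By Lemma~\ref{lem:chain}(ii), $5d|\lambda|\le3H/(2k\beta)\le3H/k$. Using $H\le kd$, this gives $\|\lambda z\|^2\le6H/k$. By Cauchy--Schwarz,
\[
\|\gamma_n\|^2\ge H\,\frac{(1-3/k)^2}{\Phi+6/k}.
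\]

\medskip\noindent\emph{Step 6: conclusion.}
Every vertex $v$ is within distance two of a center $c$. By~\eqref{eq:mono}, $E_v(n)\ge E_c(2n+2)\ge(k-1)\|\gamma_n\|^2$. Hence
\begin{equation}\label{eq:final}
\eps_v(n)\ge\frac{kH}{N}\cdot\frac{(1-1/k)(1-3/k)^2}{\Phi+6/k}.
\end{equation}
Our choice of parameters gives
\[
\frac{kH}N\ge1-\frac{53}{54}\min\{1,\zeta\},\quad
\frac1k\le\min\Big\{\zeta,\frac1{108}\Big\},\quad
\nu^2\le\frac{C\zeta^2}{\min\{1,\zeta\}},\quad
\frac\Lambda n\le\frac{C}{\min\{1,\zeta\}}.
\]
If $\zeta\le1$, then $\xi\le C\zeta$ and $\Phi\le1+C\zeta$. If $\zeta\ge1$, then $\nu\le C\zeta$ and $\Phi\le e^{C\zeta}$. In both cases the right side of~\eqref{eq:final} is at least $e^{-C\zeta}$.
\end{proof}

Three consequences follow.
\begin{enumerate}
\item Take $t=d=\lfloor c_0N\rfloor$. The process has not converged after $\lfloor c_0N\rfloor$ rounds, although $N/d$ and $D$ are bounded. So Open Problem~5.2 of~\cite{MOT}, which asks for convergence in $O(N/d)$ rounds, has a negative answer. The error at this time is $e^{-O(N)}$, which is the order of the exponent in Theorem~\ref{thm:main}.
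\item Take $d=t$. Then $\eps_v(t)\ge\exp(-Ct^{3/2}/\sqrt N)$. For $t=o(N^{1/3})$, every agent has a vanishing fraction of the optimal precision.
\item Let $L\ge C$ and $(NL^2)^{1/3}\le d\le c_0N$. Among graphs with diameter at most six and minimum degree at least $d$, the worst case of $T(\eps)$ has order exactly $\sqrt{N/d}\,L$. The upper bound is Proposition~\ref{prop:avg}.
\end{enumerate}

\section{Side Information}

In this section we show that the upper bounds cannot be improved in the generality in which we proved them. Let $T^*(N,D,\eps)$ be the largest value of $T(\eps)$ over all graphs with at most $N$ vertices and diameter at most $D$, and over all side information.

The following lemma is a variant of the classical dilation of a positive contraction to a projection; see Halmos~\cite{Hal}.

\begin{lemma}\label{lem:dilate}
Let $R$ and $Y$ be subspaces of a Euclidean space, with $\dim R^\perp\ge2\dim Y$. Let $W$ be a self-adjoint operator on $Y$ such that
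\[
\|P_R\eta\|^2\le\ip{W\eta}{\eta}\le\|\eta\|^2\qquad(\eta\in Y).
\]
Then there is a subspace $Z\supseteq R$ with $P_YP_Z\eta=W\eta$ for all $\eta\in Y$.
\end{lemma}

\begin{proof}
The operators $G_1=W-P_YP_R$ and $G_2=I-W$ on $Y$ are positive semidefinite, and
\[
\|G_1^{1/2}\eta\|^2+\|G_2^{1/2}\eta\|^2=\|\eta-P_R\eta\|^2.
\]
So $(G_1^{1/2}\eta,G_2^{1/2}\eta)\mapsto\eta-P_R\eta$ is a well-defined isometry. It extends to an isometric embedding $O:Y\oplus Y\to R^\perp$. Let $Z=R\oplus O(Y\oplus0)$. Then $\|P_Z\eta\|^2=\|P_R\eta\|^2+\ip{G_1\eta}{\eta}=\ip{W\eta}{\eta}$, and the claim follows by polarization.
\end{proof}

\begin{theorem}\label{thm:side}
For $4\le D\le N/32$ and $L\ge C$, the time $T^*(N,D,\eps)$ is within absolute constant factors of
\[
\min\big\{\sqrt{ND}\,L,\ D\sqrt{NL},\ ND\big\}.
\]
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{prop:avg} and Theorem~\ref{thm:main}. For the lower bound, fix positive integers $m\le\ell$ and $s\le g$. Put
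\[
n=mg,\qquad k=16sg,\qquad r=\lfloor\ell/m\rfloor,\qquad \delta=1/(4s^2).
\]

\medskip\noindent\emph{The graph.}
Join a root $o$ to $k$ \emph{tips} by disjoint paths of length $\ell$, and attach $2mr$ leaves to each tip. This tree has diameter $2\ell+2$ and has $N'\le4k\ell$ vertices. Give every agent all signals except those of the leaves. The other coordinates then split off from~\eqref{eq:proc}, and we work in the space of vectors on the leaves.

Divide the tips into $g$ groups of size $16s$. At a tip of group $i$, give $r$ leaves each of the $m$ colors $i,i+g,\dots,i+(m-1)g$, and leave the other $mr$ leaves uncolored. Let $u_j$ be the indicator of color $j$, and let $h$ be the indicator of the uncolored leaves. These define $Y$, $M$ and $\tau=\one$, with
\[
\|u_j\|^2=16sr,\qquad \Lambda=n,\qquad \|h\|^2=kmr\ge N'/8.
\]
Put $W=I-M/(1+\delta)$, so that $W\preceq I$.

\medskip\noindent\emph{The side information.}
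Let $\eta=\eta_hh+\sum_j\eta_ju_j$. From the definition of $M$,
\[
\ip{W\eta}{\eta}\ge\frac{\delta\|\eta\|^2+\ip{(I-M)\eta}{\eta}}2
\ge\frac{2r}s\Big(n\eta_h^2+\sum_j\eta_j^2\Big)+2rs\sum_{j<n}(\eta_{j+1}-\eta_j)^2.
\]
If $\mathcal I$ is an interval of $s$ colors containing $j$, then Cauchy--Schwarz gives
\[
\eta_j^2\le\frac2s\sum_{j'\in \mathcal I}\eta_{j'}^2+2s\sum_{j',j'+1\in \mathcal I}(\eta_{j'+1}-\eta_{j'})^2.
\]
Since $s\le g$, we can choose disjoint intervals for the $m$ colors at one tip. Let $R$ be the span of the leaves at a tip of group $i$. As $n/s\ge m$, we get
\[
\|P_R\eta\|^2=r\Big(m\eta_h^2+\sum_{j\equiv i\ (\mathrm{mod}\ g)}\eta_j^2\Big)\le\ip{W\eta}{\eta}.
\]
Also $\dim R^\perp=2(k-1)mr\ge2(n+1)$. Give the tip the space $Z\supseteq R$ of Lemma~\ref{lem:dilate}, and give the root the space $Y^\perp$.

\medskip\noindent\emph{The process.}
Interior vertices of the paths start with no information about the leaves, so their messages are combinations of earlier messages of the root and the tip. A leaf knows nothing that its tip does not know. By induction on $t$,
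\begin{align*}
Z&\subseteq\U_{\rm tip}(t)\subseteq Z+\spn\{x_o(t'):t'<t\},\\
Y^\perp&\subseteq\U_o(t)\subseteq Y^\perp+\spn\{x_{\rm tip}(t'):\text{all tips},\ t'\le t-\ell\}.
\end{align*}
Let $\mathcal K_j=\spn\{W\tau,\dots,W^j\tau\}$, with $\mathcal K_0=\{0\}$. We claim that $x_o(t)\in\mathcal K_j$ for $t<(j+1)\ell$.

This holds for $j=0$, since $\tau\in Y$. Suppose it holds for $j$, and let $t<(j+1)\ell$. The first pair of inclusions gives $x_{\rm tip}(t)=P_Z\tau+(I-P_Z)\eta$ for some $\eta\in\mathcal K_j$. Therefore
\[
P_Yx_{\rm tip}(t)=W\tau+\eta-W\eta\in\mathcal K_{j+1}.
\]
The second pair of inclusions now gives the claim for $j+1$.

Take $\varphi$ from Lemma~\ref{lem:chain} with $\kappa=0$. Then $W\varphi\perp Y_{n-1}$, and so $\varphi\perp\mathcal K_n$. Hence $\ip{\varphi}{r_o(n\ell)}=\|h\|^2$, and $E_o(n\ell)\ge\|h\|^2/\Phi$. Here $\nu=mg/(2s)\ge\frac12$. So for an absolute constant $C_0$,
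\begin{equation}\label{eq:sidelow}
\eps_o(mg\ell)\ge\frac1{8\Phi}\ge\exp(-C_0mg/s).
\end{equation}

\medskip\noindent\emph{The parameters.}
Let $\ell=\lfloor D/2\rfloor-1$, $K=N/(64\ell)\ge1$ and $L'=L/(2C_0)\ge1$. Choose
\[
m=\lfloor\min\{\ell,L'\}\rfloor,\qquad j=\lfloor\min\{L'/m,K\}\rfloor,\qquad s=\lfloor\sqrt{K/j}\rfloor,\qquad g=js.
\]
The tree has at most $64sg\ell\le N$ vertices and diameter at most $D$. The right side of~\eqref{eq:sidelow} is at least $e^{-L/2}>\eps$, so $T^*>mg\ell$. Up to constant factors,
\[
mg\ell\asymp m\ell\sqrt{Kj}\asymp\min\{\sqrt{NDmL},\ Nm\},\qquad m\asymp\min\{D,L\}.
\]
Since $NL\ge\sqrt{ND}\,L$, this is the stated minimum.
\end{proof}

\section{Future research directions}

The lower bound of Theorem~\ref{thm:side} uses side information. Without it, our bounds match on the dense graphs described after Theorem~\ref{thm:slow}, but not in general. Consider graphs of diameter at most six, with $C\le L\le N$. Theorems~\ref{thm:main} and~\ref{thm:slow} place the worst case of $T(\eps)$ between constant multiples of $(NL^2)^{1/3}$ and $(NL)^{1/2}$. These agree only when $L$ is of order $N$.

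The gap arises because each of our $k$ cells carries its own copy of the chain. By Theorem~\ref{thm:side}, a better upper bound would have to use the fact that an agent initially knows only its own signal.

\begin{open}
Without side information, are there graphs of bounded diameter on which $T(1/2)$ has order $\sqrt N$?
\end{open}

\end{document}
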